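# Minimax rates and self-regularisation in diagonal inverse problems with non-negative exponential family noise

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 Inverse problems with signal-dependent noise

In the singular bases of its operator, a linear inverse problem reduces to recovering a sequence $x=(x_j)$ from noisy values of $a_jx_j$, where $a_j>0$ are the singular values. Under Gaussian white noise, division by a small $a_j$ amplifies the error, so high frequencies have to be damped.

Counts and other non-negative data behave differently, because a weak signal produces little noise. If $Y_j/\tau$ is Poisson with mean $a_jx_j/\tau$, then $Y_j/a_j$ has variance $\tau x_j/a_j$, and these variances can be summable even when $a_j\to0$. Bochkina (2013) called this effect *self-regularisation*.

That paper considers $a_j\asymp j^{-\alpha}$, $x_j\asymp j^{-\beta-1/2}$ and exponential family noise with $\operatorname{Var}Y_j\asymp\tau j^{-s}$. For truncated priors tuned to $\beta$, its Section 5.2 bounds the Ky Fan distance between the posterior distribution and the truth by a multiple of

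$$
[\tau\log(1/\tau)]^{\frac{\beta}{2\beta+2\alpha+1-s}},\qquad \tau^{1/2}\log(1/\tau),\qquad[\tau\log(1/\tau)]^{1/2}, \tag{1}
$$

according as $s$ is smaller than, equal to or larger than $2\alpha+1$. The minimax rate is left as an open question. We answer it, and show that non-negativity has a further consequence: adaptation to the unknown signal costs only a constant factor.

### 1.2 Optimality of the posterior distribution

Bochkina and Rodrigues (2019) found minimax and posterior rates, including self-regularised ones, for Gaussian noise with decaying variances that do not depend on the signal. Antoniadis and Bigot (2006) and Ray and Schmidt-Hieber (2016) studied Poisson and related inverse problems for functions, where the noise acts in the spatial domain.

For independent Poisson variables with constrained means, Johnstone and MacGibbon (1992) and MacGibbon (2010) developed minimax theory, mainly under the normalised loss $\sum(\hat x_j-x_j)^2/x_j$. MacGibbon *et al.* (1998) considered exponential family means in a given $\ell_p$ body. In these works the constraint is known.

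When it is unknown, the usual benchmark is the ideal risk $\sum_j\min\{x_j^2,\operatorname{Var}(Y_j/a_j)\}$ of Donoho and Johnstone (1994). They showed that with $p$ Gaussian observations every estimator loses a factor of order $\log p$ against it. A logarithm also appears in the oracle inequalities of Reynaud-Bouret and Rivoirard (2010) for wavelet coefficients of a Poisson intensity.

The closest Bayesian work is Agapiou and Castillo (2024), from which we take the idea of a product prior with heavy tails and rapidly decreasing scales. Under Gaussian noise their priors adapt to smoothness up to logarithmic factors. In Gaussian white noise, a logarithmic loss is unavoidable for adaptive rules that treat the coordinates separately (Cai 2008).

### 1.3 Main results of the paper

**Summary.** We consider independent observations with means $a_jx_j$, $x_j>0$, from natural exponential families on $[0,\infty)$ whose means range over $(0,\infty)$. We prove minimax lower bounds and match them with a fixed product prior, with no truncation and no logarithmic loss.

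**Main result.** Give $x_j$ the prior density proportional to $(x_j+\gamma_j)^{-m}$, where $m>3$. Let $\Theta$ be any class that contains $\gamma=(\gamma_j)$ and is closed under decreasing the coordinates. Theorem 1 shows that the mean squared error of a posterior draw, uniformly over $\Theta$, is at most a constant times the minimax risk over $4\Theta$. The constant depends *only on $m$*. It is the same for all the noise distributions, noise levels, singular values and classes.

For Poisson, Gamma and other families with increasing, doubling variance functions, $4\Theta$ can be replaced by $\Theta$, and the minimax risk has the order of the largest ideal risk over $\Theta$ (Corollary 1).

**Ky Fan rate.** For variance $\tau u^q$ at mean $u$, with $q\ge1$, the minimax rate in the setting of (1) is $\tau^{\beta/(2\beta+2\alpha+1-s)}$ if $s<2\alpha+1$, and $[\tau\log(1/\tau)]^{1/2}$ otherwise (Theorem 2). So the first bound in (1) holds without its logarithm, the second improves by a factor $[\log(1/\tau)]^{1/2}$, and the third is sharp. If $m>8\alpha+5$, one prior attains these rates for all $\beta$ and $q$.

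**Exact constants.** For Poisson noise and $a_j=j^{-\alpha}$, Theorem 3 gives the asymptotic minimax constants over the non-negative part of a Sobolev ball, both for mean squared error and for the Ky Fan distance. They are attained by point estimators that depend on the ball.

**Background noise.** Suppose that each of $p$ Poisson counts contains a known background of mean $b$. Then the smallest possible loss against the ideal risk is a factor of order $1+\log p/\log(e+b^{-1}\log p)$ (Theorem 4). This connects the constant factor above with the Gaussian factor $\log p$.

Sections 2 and 3 give the model and the measures of error. The results are stated in Sections 4–6 and discussed in Section 7. The appendix contains the proofs.

## 2 Model formulation

### 2.1 Non-negative exponential families

Let $\nu$ be a measure on $[0,\infty)$ and let $\psi(\theta)=\log\int e^{\theta y}\nu(dy)$. Assume that $\psi$ is finite on an interval $(-\infty,\bar\theta)$ which $\psi'$ maps onto $(0,\infty)$. Write $\theta(u)$ for the inverse of $\psi'$. We call

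$$
P_u(dy)=\exp\{\theta(u)y-\psi(\theta(u))\}\,\nu(dy),\qquad u>0,
$$

a *non-negative exponential family*. The law $P_u$ has mean $u$ and variance $v(u)=1/\theta'(u)$. The noise level is part of the family.

For all $q\ge1$ and $\tau>0$ there is such a family with $v(u)=\tau u^q$ (Jørgensen 1987). The values $q=1,2,3$ give the rescaled Poisson, Gamma and inverse Gaussian distributions.

We observe independent variables

$$
Y_j\sim P^{(j)}_{a_jx_j},\qquad j=1,2,\dots, \tag{2}
$$

where each $P^{(j)}$ is a known non-negative exponential family and the $a_j>0$ are known. The parameter lies in $\mathcal X=\{x\in\ell^2:x_j>0\text{ for all }j\}$.

### 2.2 Prior distribution

Fix $m>3$ and $\gamma\in\mathcal X$. Under the prior the coordinates are independent, with densities

$$
\pi_j(t)=(m-1)\gamma_j^{m-1}(t+\gamma_j)^{-m},\qquad t>0. \tag{3}
$$

This is a probability measure on $\mathcal X$. We denote the posterior distribution by $\mu_{\rm post}$.

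## 3 Risks and distances

Let $\|\cdot\|$ be the $\ell^2$ norm. Inequalities between sequences are understood coordinatewise.

**Definition 1.** A class $\Theta\subset\mathcal X$ is *solid* if $x\in\Theta$ and $0<x'\le x$ imply $x'\in\Theta$. The minimax risk over any class $\Theta$ is $\mathcal R(\Theta)=\inf_{\hat x}\sup_{x\in\Theta}\mathbb E_x\|\hat x-x\|^2$.

**Definition 2.** For a data-dependent probability measure $\mu$, the Prokhorov and Ky Fan distances to the point mass $\delta_x$ are

$$
\rho_{\rm P}(\mu,\delta_x)=\inf\{\varepsilon:\mu(t:\|t-x\|>\varepsilon)\le\varepsilon\},\qquad
\rho_{\rm K}(\mu,\delta_x)=\inf\{\varepsilon:\mathbb P_x(\rho_{\rm P}(\mu,\delta_x)>\varepsilon)<\varepsilon\}.
$$

The minimax Ky Fan distance is $\mathcal K(\Theta)=\inf_\mu\sup_{x\in\Theta}\rho_{\rm K}(\mu,\delta_x)$.

The infimum covers all posterior distributions and all point estimators. Let $\tilde x$ be a draw from $\mu$, and let $\mathbb P_x$ include this additional randomness. The definitions and Markov's inequality give

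$$
\rho_{\rm K}<\varepsilon\ \Rightarrow\ \mathbb P_x(\|\tilde x-x\|>\varepsilon)\le2\varepsilon,\qquad
\mathbb P_x(\|\tilde x-x\|>\varepsilon)<\varepsilon^2\ \Rightarrow\ \rho_{\rm K}\le\varepsilon. \tag{4}
$$

For a point estimator, $\varepsilon^2$ may be replaced by $\varepsilon$.

The symmetrised Kullback–Leibler divergence between $P_u$ and $P_w$ is $K_s(u,w)=(w-u)(\theta(w)-\theta(u))$. In the spirit of Donoho and Liu (1991), we measure the difficulty of estimating a mean in $(0,M]$ by the modulus

$$
\omega(M)=\sup\{w-u:\ 0<u<w\le M,\ K_s(u,w)\le1\}.
$$

It is non-decreasing, and $0<\omega(M)\le M$. Writing $\omega_j$ for the modulus of $P^{(j)}$, put

$$
W(x)=\sum_j a_j^{-2}\,\omega_j(a_jx_j)^2 .
$$

## 4 Minimax risk and the risk of the posterior distribution

**Theorem 1.** *Consider model (2) with prior (3), and let $\tilde x$ be a draw from $\mu_{\rm post}$.*

1. *For every solid $\Theta$, we have $\mathcal R(\Theta)\ge\frac18\sup_{x\in\Theta}W(x)$.*
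2. *There is a constant $C_m$, depending only on $m$, such that $\mathbb E_x\|\tilde x-x\|^2\le C_mW(2x+2\gamma)$ for all $x\in\mathcal X$.*

*In particular, for every solid $\Theta$ that contains $\gamma$,*

$$
\sup_{x\in\Theta}\mathbb E_x\|\tilde x-x\|^2\le16\,C_m\,\mathcal R(4\Theta).
$$

Two facts drive the upper bound. First, under a small true coefficient, a posterior draw is no more likely to be large than a draw from the prior conditioned to exceed that coefficient. Second, when a coefficient is large enough to be estimated accurately, the likelihood vanishes at the origin like a high power, which cancels the peak of the prior there. The second fact is where non-negativity of the data is used.

For the usual families the benchmark is explicit. Define the ideal risk

$$
I(x)=\sum_j\min\{x_j^2,\ a_j^{-2}v_j(a_jx_j)\}.
$$

**Corollary 1.** *Assume also that every $v_j$ is non-decreasing and satisfies $v_j(2u)\le Dv_j(u)$ for all $u>0$. Then, with constants depending only on $m$ and $D$, for every $x\in\mathcal X$ and every solid $\Theta$,*

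$$
\mathbb E_x\|\tilde x-x\|^2\le C\,[I(x)+I(\gamma)],\qquad
\mathcal R(\{x':x/2\le x'\le x\})\ge c\,I(x),\qquad
\mathcal R(\Theta)\asymp\sup_{\Theta}I .
$$

Thus, whenever $x\ge\gamma$, the posterior is within a constant of the minimax risk of a statistician who is told every coefficient up to a factor of two. For example, $m=4$ and $\gamma_j=\exp(-e^j)$ give the minimax rate on Sobolev and analytic classes, for mildly and severely ill-posed operators alike, since each such class contains a multiple of $\gamma$.

A flat prior does not have this property, even in the self-regularised regime. With Poisson noise it gives $x_j$ a posterior variance of at least $\tau^2/a_j^2$, so truncation remains necessary.

## 5 Rates for mildly ill-posed problems

### 5.1 Minimax rate in the Ky Fan metric

Let $\beta,R>0$, $\bar x_j=Rj^{-\beta-1/2}$ and $\Theta_\beta=\{x:0<x\le\bar x\}$.

**Theorem 2.** *Suppose that $v_j(u)=\tau u^q$ with $q\ge1$, and that $a_j\asymp j^{-\alpha}$ with $\alpha\ge0$. Put $s=q(\alpha+\beta+1/2)$ and*

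$$
r_\tau=\begin{cases}\tau^{\beta/(2\beta+2\alpha+1-s)},&s<2\alpha+1,\\ [\tau\log(1/\tau)]^{1/2},&s\ge2\alpha+1.\end{cases}
$$

*There are $c,C>0$, independent of $\tau$, such that the following hold for all small $\tau$.*

1. *$\mathcal K(\Theta_\beta)\ge\mathcal K(\{x:\bar x/2\le x\le\bar x\})\ge c\,r_\tau$.*
2. *For prior (3) with $m>8\alpha+5$ and $\gamma_j\le e^{-j}$, we have $\sup_{x\in\Theta_\beta}\rho_{\rm K}(\mu_{\rm post},\delta_x)\le C\,r_\tau$.*

On the smaller class in the first statement, $x_j\asymp j^{-\beta-1/2}$ and $\operatorname{Var}Y_j\asymp\tau j^{-s}$, as assumed for (1).

### 5.2 Exact constants for the Poisson distribution

In the Poisson model zero coefficients cause no difficulty, so we allow them and consider

$$
\mathcal E=\Big\{x:\ x_j\ge0,\ \sum_jj^{2\beta}x_j^2\le R^2\Big\}.
$$

**Theorem 3.** *Let $Y_j/\tau$ be independent Poisson variables with means $j^{-\alpha}x_j/\tau$, where $\alpha\ge0$. Put $h=(2\alpha+1)/\beta$. As $\tau\to0$,*

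$$
\mathcal R(\mathcal E)\sim
\begin{cases}
\dfrac{h+2}{h}\,R^2\left[\dfrac{3\tau^2}{\beta(h^2-1)(h^2-4)R^2}\right]^{2/(h+2)},&\beta<\alpha+\frac12,\\[3mm]
R\,\tau\,[\log(1/\tau)/(2\beta)]^{1/2},&\beta=\alpha+\frac12,\\[1mm]
R\,\tau\,\big[\sum_jj^{2\alpha-2\beta}\big]^{1/2},&\beta>\alpha+\frac12.
\end{cases}
$$

*Moreover, $\mathcal K(\mathcal E)^2\sim\mathcal R(\mathcal E)$ if $\beta<\alpha+\frac12$, and $\mathcal K(\mathcal E)^2\sim R\,\tau\log(1/\tau)$ if $\beta\ge\alpha+\frac12$.*

The first statement is an analogue of the theorem of Pinsker (1980), and we follow his saddle point method. The least favourable priors are Gamma distributions. The optimal estimator applies Pinsker's weights and adds a positive shift, which removes the term of the risk that is linear in $x_j$. Choosing a shift to flatten the risk goes back to Hodges and Lehmann (1950).

## 6 Cost of adaptation in the presence of a background

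We now ask how closely the noise must vanish with the signal. Take $a_j=\tau=1$, and let $Y_1,\dots,Y_p$ be independent Poisson variables with means $b+x_j$, where $b>0$ is known. Define

$$
\Lambda(p,b)=\inf_{\hat x}\ \sup_{x\in[0,\infty)^p}\ \frac{\mathbb E_x\|\hat x-x\|^2}{1+b+\sum_j\min(x_j^2,\ x_j+b)} .
$$

As in Donoho and Johnstone (1994), the denominator is the ideal risk plus an allowance for the noise in one coordinate.

**Theorem 4.** *For all $p\ge2$ and $b>0$, with absolute constants,*

$$
\Lambda(p,b)\asymp1+\frac{\log p}{\log(e+b^{-1}\log p)} .
$$

Hence the cost stays bounded as $p\to\infty$ if and only if $b=O(p^{-c})$ for some $c>0$. It has order $\log p/\log\log p$ for a fixed background, and order $\log p$ when $b\ge\log p$.

## 7 Discussion

For the power variance families, the exponents of $\tau$ found by Bochkina (2013) are minimax, and Theorem 2 determines how much of each logarithm is needed. Theorem 1 shows that a strong form of self-regularisation persists when the rate is not parametric: a prior chosen without reference to the noise level or the operator supplies the right amount of shrinkage in every coordinate.

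Our results use independence of the observations and a diagonal operator. A non-diagonal operator, as in tomography, lets other coefficients contribute a background to each observation, and Theorem 4 suggests that a constant cost of adaptation is then exceptional. We have not determined whether the constants of Theorem 3 can be attained adaptively, or the smallest $m$ for which Theorem 2 holds.

## A Appendix: proofs

Positive constants $c,C$ may change from line to line. We write $|Z|_k=(\mathbb E|Z|^k)^{1/k}$. For independent $Z_j$ and $k\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$
\Big|\sum_j(Z_j-\mathbb EZ_j)\Big|_k\le C_k\Big(\sum_j|Z_j|_k^2\Big)^{1/2}. \tag{5}
$$

The two error probabilities of any test between $P$ and $Q$ sum to at least $\int\min(dP,dQ)$. By the Pinsker and Bretagnolle–Huber inequalities (Tsybakov 2009, Section 2.4),

$$
\int\min(dP,dQ)\ge\max\Big\{1-\sqrt{\mathrm{KL}(P\|Q)/2},\ \tfrac12e^{-\mathrm{KL}(P\|Q)}\Big\}. \tag{6}
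$$

### A.1 Proofs of the results in Section 4

The first three lemmas concern one observation $Y$ from a non-negative exponential family.

**Lemma 1.** *Let $\omega=\omega(M)$ and $u,y\in(0,M]$.*

*(i) The probability $P_u(Y\ge y)$ for $y\ge u$, and the probability $P_u(Y\le y)$ for $y\le u$, are at most $\exp\{-\frac12(|y-u|/\omega-1)_+^2\}$.*

*(ii) If $u\le\omega$ and $y\ge2\omega$, then*

$$
P_u(Y\ge y)\le(u/\omega)^{(y-\omega)/(3\omega)}\exp\{-\tfrac12(y/\omega-2)^2\}.
$$

*Proof.* By Chernoff's bound, each probability is at most $e^{-K(y,u)}$, where

$$
K(y,u)=\mathrm{KL}(P_y\|P_u)=\int_u^y(\theta(w)-\theta(u))\,dw .
$$

If $0<w$ and $w+\omega\le M$, then

$$
\theta(w+\omega)-\theta(w)\ge1/\omega. \tag{7}
$$

Otherwise $K_s(w,w+\omega)<1$, and decreasing the left endpoint slightly would contradict the definition of $\omega$. Iterating (7) gives $|\theta(w)-\theta(u)|\ge(|w-u|/\omega-1)_+/\omega$ on $(0,M]$. Integration proves (i).

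For (ii), note that $w+v(w)/w$ is the mean of the size-biased law $yP_w(dy)/w$. Because $Y\ge0$, these laws form an exponential family with natural parameter $\theta(w)$. Hence $w+v(w)/w$ is non-decreasing in $w$.

By (7) and the mean value theorem, some $w_0\in[\omega,2\omega]$ has $v(w_0)\le\omega^2$. So for $w\le\omega$,

$$
v(w)/w\le w_0+v(w_0)/w_0\le3\omega .
$$

Since $\theta'=1/v$, it follows that $\theta(\omega)-\theta(u)\ge\log(\omega/u)/(3\omega)$. Finally,

$$
K(y,u)\ge K(y,\omega)+(y-\omega)(\theta(\omega)-\theta(u)),
$$

and $K(y,\omega)\ge\frac12(y/\omega-2)^2$ by the first part. ∎

Let $\Pi$ be a proper prior for the mean. Let $Q_u$ be the law of a posterior draw when $Y\sim P_u$.

**Lemma 2.** *Let $\eta>0$ and $\Pi(U)>0$. Suppose that either $U\subset[\eta,\infty)$ and $B=(t,\infty)$, or $U\subset(0,\eta]$ and $B=(0,t)$. Then, for every event $E$ determined by $Y$,*

$$
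Q_\eta(B)\le\sup_{u\in U}P_u(E)+\frac1{\Pi(U)}\int_BP_u(E^c)\,\Pi(du).
$$

*Proof.* The family has monotone likelihood ratio. So $P_u$ is stochastically increasing in $u$, and the posterior is stochastically increasing in $y$. Hence $Q_u$ is stochastically increasing, and $Q_\eta(B)\le Q_u(B)$ for $u\in U$.

Let $f$ be the marginal density of $Y$, and let $f_U$ and $f_B$ be the contributions to it from $u\in U$ and $u\in B$. Then

$$
\Pi(U)Q_\eta(B)\le\int_UQ_u(B)\,\Pi(du)=\int\frac{f_Uf_B}{f}\,d\nu\le\int_Ef_U\,d\nu+\int_{E^c}f_B\,d\nu. \qquad ∎
$$

**Lemma 3.** *Let $\Pi$ have density $\pi(u)\propto(u+g)^{-m}$, where $g>0$ and $m>3$. Let $Y\sim P_\eta$, let $\tilde u$ be a posterior draw, and put*

$$
Z=\tilde u-\eta,\qquad b=\eta+g,\qquad\omega=\omega(2b),\qquad\rho=b/\omega .
$$

*Write $Z=Z'+Z''$, where $Z'=Z\mathbf 1\{|Z|\le b\}$ and $Z''=Z\mathbf 1\{Z>b\}$. Then, for $z\ge0$ and $1\le k<m-1$,*

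$$
\mathbb P(|Z'|>z\omega)\le Ce^{-z^2/10},\qquad|Z''|_k\le Cb\,e^{-c\rho^2},
$$

*with constants depending only on $m$ and $k$. In particular, $\mathbb EZ^2\le C_m\omega^2$.*

*Proof.* The decomposition is valid because $Z>-\eta>-b$. We first prove

$$
\mathbb P(|Z|>z\omega)\le Ce^{-z^2/10},\qquad0\le z\le\rho. \tag{8}
$$

By enlarging $C$ we may assume that $z\ge6m+2$. Put $\phi(t)=\exp\{-\frac12(t/2-2)^2\}$. We use Lemma 1 with $M=2b$, noting that $\eta+b\le M$.

*Upper deviations.* In Lemma 2 take

$$
U=(\eta,\eta+\omega),\qquad B=(\eta+z\omega,\infty),\qquad E=\{Y\ge\eta+z\omega/2\}.
$$

Lemma 1(i) gives $P_u(E)\le\phi(z)$ on $U$. It also gives $P_u(E^c)\le\phi(t)$ for $u=\eta+t\omega$ with $z\le t\le\rho$. For $u>\eta+b$, stochastic monotonicity gives $P_u(E^c)\le\phi(\rho)$.

The density $\pi$ is decreasing, so $\Pi(U)\ge\omega\pi(\eta+\omega)$. Also

$$
\Pi(\eta+b,\infty)=\frac{2b\,\pi(\eta+b)}{m-1}\le b\,\pi(\eta+\omega).
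$$

Therefore

$$
\mathbb P(Z>z\omega)\le\phi(z)+\int_z^\rho\phi(t)\,dt+\rho\,\phi(\rho)\le Ce^{-z^2/10}.
$$

*Lower deviations.* We may assume that $z\omega<\eta$. Put $y=\eta-z\omega/2$, so that $y\ge(3m+1)\omega$, and take

$$
U=(\eta-\omega,\eta),\qquad B=(0,\eta-z\omega),\qquad E=\{Y\le y\}.
$$

Again $P_u(E)\le\phi(z)$ on $U$, and now $\Pi(U)\ge\omega\pi(\eta)$. For $u=\eta-t\omega\in B$ we have $(y-u)/\omega\ge t/2$ and $\pi(u)/\pi(\eta)\le(1+t\omega/u)^m$.

If $u\ge\omega$, Lemma 1(i) gives $P_u(E^c)\le\phi(t)$. If $u<\omega$, Lemma 1(ii) gives $P_u(E^c)\le(u/\omega)^m\phi(t)$. In both cases

$$
P_u(E^c)\,\pi(u)/\pi(\eta)\le(1+t)^m\phi(t).
$$

Hence $\mathbb P(Z<-z\omega)\le\phi(z)+\int_z^\infty(1+t)^m\phi(t)\,dt\le Ce^{-z^2/10}$. This proves (8), and with it the bound for $Z'$.

*The far tail.* Lemma 2 with $U=(\eta,\infty)$, $B=(\eta+t,\infty)$ and $E=\emptyset$ gives

$$
\mathbb P(Z>t)\le\Pi(B)/\Pi(U)=(1+t/b)^{1-m}.
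$$

Thus $|Z''|_{k'}\le Cb$ for $k'=(k+m-1)/2$. By Hölder's inequality and (8) at $z=\rho$,

$$
|Z''|_k\le Cb\,\mathbb P(Z>b)^{1/k-1/k'}\le Cb\,e^{-c\rho^2}.
$$

The last statement follows from the case $k=2$, since $be^{-c\rho^2}=\omega\rho e^{-c\rho^2}\le C\omega$. ∎

The next lemma is the standard hypercube bound.

**Lemma 4.** *In model (2), let $u_j<w_j$ satisfy $K_s(u_j,w_j)\le1$ in the $j$th family. Suppose that $H=\{x:a_jx_j\in\{u_j,w_j\}\text{ for all }j\}$ is contained in $\mathcal X$, and let $\Delta$ be its diameter. Under the uniform product prior on $H$, every possibly randomised estimator has average risk at least $\Delta^2/8$.*

*Proof.* By independence, the Bayes risk is a sum of one-dimensional Bayes risks. Let $f_0,f_1$ be the two densities of $Y_j$, and put $\Delta_j=(w_j-u_j)/a_j$. The $j$th term is

$$
\frac{\Delta_j^2}{2}\int\frac{f_0f_1}{f_0+f_1}\ge\frac{\Delta_j^2}{4}\int\min(f_0,f_1).
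$$

One of the two Kullback–Leibler divergences is at most $1/2$, so the last integral is at least $1/2$ by (6). ∎

*Proof of Theorem 1.* Let $x\in\Theta$ and $\delta\in(0,1)$. Choose $u_j<w_j\le a_jx_j$ with $K_s(u_j,w_j)\le1$ and $w_j-u_j\ge(1-\delta)\omega_j(a_jx_j)$. Then $H\subset\Theta$, and Lemma 4 gives the first statement on letting $\delta\to0$.

The posterior is the product of the one-dimensional posteriors. The prior for $a_jx_j$ has the form in Lemma 3, with $g=a_j\gamma_j$. Dividing the bound on $\mathbb EZ^2$ by $a_j^2$ and summing gives the second statement.

Finally, $2x_j+2\gamma_j\le4\max(x_j,\gamma_j)$, so $W(2x+2\gamma)\le W(4x)+W(4\gamma)$. If $x,\gamma\in\Theta$, this is at most $16\mathcal R(4\Theta)$. ∎

*Proof of Corollary 1.* For $u<w$ we have $(w-u)^2/v(w)\le K_s(u,w)\le(w-u)^2/v(u)$. The first inequality gives $\omega(M)^2\le\min\{M^2,v(M)\}$, so $W\le I$. Since $I(4x)\le CI(x)$, Theorem 1 gives the first claim.

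The second inequality shows that $K_s(M-t,M)\le1$ for $t^2=\min\{M^2/4,v(M)/D\}$. So the box $\{x/2\le x'\le x\}$ contains a hypercube as in Lemma 4 with $\Delta^2\ge cI(x)$. This gives both lower bounds.

For the upper bound on $\mathcal R(\Theta)$, use the posterior mean and let $\|\gamma\|\to0$, noting that $I(\gamma)\le\|\gamma\|^2$. ∎

### A.2 Proofs of the results in Section 5

*Proof of Theorem 2.* For $q<2$, put

$$
d=2\beta+2\alpha+1-s=(2-q)(\alpha+\beta+\tfrac12),\qquad J=\tau^{-1/d}.
$$

The functions $j^{-2\beta-1}$ and $\tau j^{2\alpha-s}$ cross at $j=J$. If $s<2\alpha+1$, then $q<2$ and $r_\tau=J^{-\beta}$.

**Lower bound.** Take two points of the box $\{\bar x/2\le x\le\bar x\}$ that differ only in the first coordinate, by $3\varepsilon$, where $\varepsilon^2=c\tau\log(1/\tau)$. For small $c$ their divergence is at most $\frac14\log(1/\tau)$. By (6), the errors of any test sum to at least $\tau^{1/4}/2$.

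If $\rho_{\rm K}<\varepsilon$ at both points, then by (4) choosing the point nearer to $\tilde x$ gives a test with total error at most $4\varepsilon$. This is impossible for small $\tau$, which settles the case $s\ge2\alpha+1$.

If $s<2\alpha+1$, then $I(\bar x)\asymp\sum_j\min(j^{-2\beta-1},\tau j^{2\alpha-s})\asymp r_\tau^2$. So the box contains a hypercube $H$ as in Lemma 4 with $\Delta\asymp r_\tau$. Project $\tilde x$ onto the closed convex hull of $H$. The squared error does not increase, is at most $\Delta^2$, and has average at least $\Delta^2/8$. Hence $\mathbb P_x(\|\tilde x-x\|>\Delta/4)\ge1/16$ for some $x\in H$. By (4), $\rho_{\rm K}\ge\Delta/4$ at this point when $\tau$ is small.

**Upper bound.** If $q<2$ and $s>2\alpha+1$, decrease $\beta$ until $s=2\alpha+1$. The new $\beta$ is positive, the class grows and $r_\tau$ is unchanged. So for $q<2$ we may assume that $s\le2\alpha+1$. Since $q\ge1$, this gives $d\le s\le2\alpha+1$.

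Put $b_j=x_j+\gamma_j\le Cj^{-\beta-1/2}$, $\sigma_j=\omega_j(2a_jb_j)/a_j$ and $\rho_j=b_j/\sigma_j$. Since $\omega(M)^2\le\min(M^2,\tau M^q)$,

$$
\sigma_j^2\le C\min(j^{-2\beta-1},\tau j^{2\alpha-s}),\qquad\rho_j^2\ge c\,(a_jb_j)^{2-q}/\tau. \tag{9}
$$

Lemma 3 gives $\tilde x_j-x_j=Z_j'+Z_j''$, independently over $j$, with

$$
\mathbb E\exp\{Z_j'^2/(20\sigma_j^2)\}\le C,\qquad|Z_j''|_{8\alpha+4}\le Cb_je^{-c\rho_j^2}.
$$

Let $\sigma_*=\max_j\sigma_j$. Jensen's inequality gives $\mathbb E\exp\{Z_j'^2/(20\sigma_*^2)\}\le C^{\sigma_j^2/\sigma_*^2}$. Hence, with probability at least $1-\tau$,

$$
\sum_jZ_j'^2\le C\Big(\sum_j\sigma_j^2+\sigma_*^2\log(1/\tau)\Big)\le Cr_\tau^2 .
$$

The last step uses (9). In particular, $\sigma_*^2\le C\max(\tau,J^{-2\beta-1})$ for $q<2$, and $\sigma_*^2\le C\tau$ for $q\ge2$.

It remains to bound $S=\sum_jZ_j''^2$. If $q\ge2$, then $\rho_j^2\ge c/\tau$. So $\mathbb ES\le Ce^{-c/\tau}$, and $\mathbb P(S>\tau)\le\tau$ for small $\tau$.

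If $q<2$, then (9) gives

$$
b_je^{-c\rho_j^2}\le C\min\{b_j,\ \tau^{1/(2-q)}/a_j\}\le C\max(j,J)^{-\beta-1/2}.
$$

Thus $\mathbb ES\le CJ^{-2\beta}$, and (5) gives $|S-\mathbb ES|_{4\alpha+2}\le CJ^{-2\beta-1/2}$. By Markov's inequality,

$$
\mathbb P(S>CJ^{-2\beta})\le J^{-(2\alpha+1)}\le\tau .
$$

In all cases $\mathbb P_x(\|\tilde x-x\|>Cr_\tau)\le2\tau<r_\tau^2$ for small $\tau$, uniformly over $\Theta_\beta$. Now apply (4). ∎

*Proof of Theorem 3.* Write $N_j=Y_j/\tau$ and $\lambda_j=j^{-\alpha}x_j/\tau$.

**1. Upper bound on the risk.** For $\kappa>0$, put $J=\kappa^{-1/\beta}$, $u_j=\min(1,\kappa j^\beta)$ and

$$
\hat x_j=\tau j^\alpha\Big[(1-u_j)N_j+\frac{(1-u_j)^2}{2u_j}\Big]. \tag{10}
$$

The variance cancels the cross term in the squared bias, leaving

$$
\mathbb E_x(\hat x_j-x_j)^2=u_j^2x_j^2+\frac{\tau^2j^{2\alpha}(1-u_j)^4}{4u_j^2}. \tag{11}
$$

So the risk on $\mathcal E$ is at most

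$$
F_R(\kappa)=\kappa^2R^2+\frac{\tau^2G(\kappa)}{4\kappa^2},\qquad G(\kappa)=\sum_jj^{2\alpha-2\beta}(1-\kappa j^\beta)_+^4 .
$$

Let $F_R^*=\min_\kappa F_R(\kappa)$. Every minimiser tends to zero with $\tau$. If $h>2$, then as $\kappa\to0$,

$$
G(\kappa)\sim\kappa^{2-h}\int_0^1t^{2\alpha-2\beta}(1-t^\beta)^4\,dt=\frac{24\,\kappa^{2-h}}{\beta h(h^2-1)(h^2-4)} .
$$

The minimiser then satisfies $\kappa^{h+2}\sim3\tau^2/[\beta(h^2-1)(h^2-4)R^2]$, and $F_R^*\sim(1+2/h)\kappa^2R^2$.

If $h=2$, then $G(\kappa)\sim\beta^{-1}\log(1/\kappa)$. If $h<2$, then $G(\kappa)\to\sum_jj^{2\alpha-2\beta}$. In these two cases the minimiser satisfies $\kappa^2\sim\tau\sqrt G/(2R)$, and $F_R^*\sim R\tau\sqrt G$. In all three cases $F_R^*$ is asymptotic to the expression in the theorem.

**2. Lower bound on the risk.** Fix $R'\in(0,R)$ and let $\kappa$ minimise $F_{R'}$. By step 1, $J\ge\tau^{-c}$ for small $\tau$. With $p_j=\tau^2\kappa^{-4}j^{2\alpha-2\beta}$, the equation $F_{R'}'(\kappa)=0$ reads

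$$
\sum_{j<J}p_j(1-u_j)^3(1+u_j)=4R'^2. \tag{12}
$$

This implies $\sum_{j\le J/2}p_j\le C$. Since $p_j$ is a multiple of a power of $j$, it follows that $p_j\le C/j$ for $j<J$.

For $j<J$, let the $\lambda_j$ be independent Gamma variables with scale $s_j=(1-u_j)/u_j$ and shape $s_j/2$. For $j\ge J$, set $\lambda_j=0$. By conjugacy, the posterior mean of $x$ is exactly (10).

Put $T=\sum_jj^{2\beta}x_j^2=\sum_{j<J}p_ju_j^4\lambda_j^2$. Since $u_j^4\,\mathbb E\lambda_j^2=(1-u_j)^3(1+u_j)/4$, equation (12) gives $\mathbb ET=R'^2$. Averaging (11) shows that the Bayes risk is $F_{R'}^*$.

Next we show that the prior concentrates on $\mathcal E$. A Gamma variable $V$ with shape $a$ and unit scale satisfies $|V-a|_k\le C_k(1+a)^{1/2}$, and hence $|V^2-\mathbb EV^2|_k\le C_k(1+a)^{3/2}$. As $1+s_j=1/u_j$, we get $u_j^4|\lambda_j^2-\mathbb E\lambda_j^2|_k\le C_ku_j^{1/2}$. By (5),

$$
|T-R'^2|_k^2\le C_k\sum_{j<J}j^{-2}(j/J)^\beta\le C_kJ^{-\min(\beta,1)/2}.
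$$

Since $k$ is arbitrary, $\mathbb E[T\mathbf 1\{T>R^2\}]=o(\tau)$.

Projecting an estimator onto $\mathcal E$ does not increase its risk on $\mathcal E$. After projection, its squared error on $\{T>R^2\}$ is at most $4T$. Hence

$$
\mathcal R(\mathcal E)\ge F_{R'}^*-o(\tau)\ge(R'/R)^2F_R^*-o(\tau).
$$

As $F_R^*\ge c\tau$, letting $R'\to R$ proves that $\mathcal R(\mathcal E)\sim F_R^*$.

**3. Ky Fan distance for $\beta<\alpha+\frac12$.** Use (10) with the minimiser of $F_R$, and write $F=F_R^*$. Then $F\asymp J^{-2\beta}$ and $\tau\asymp J^{-\alpha-\beta-1/2}$.

Let $\xi_j=\tau j^\alpha(N_j-\lambda_j)$. Poisson moments give $|\xi_j|_k\le C_k\sigma_j$, where $\sigma_j^2=\tau^2j^{2\alpha}+\tau j^\alpha x_j$. By the Cauchy–Schwarz inequality and the bound $x_j\le Rj^{-\beta}$, uniformly on $\mathcal E$,

$$
\sum_{j<J}\sigma_j^2\le CF,\qquad\max_{j<J}\sigma_j^2\le CFJ^{-c}.
$$

Let $B_j$ be the bias of $\hat x_j$, so that $\sum_jB_j^2\le F$. The loss is $L=\sum_j(B_j+(1-u_j)\xi_j)^2$. By (5),

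$$
|L-\mathbb EL|_k^2\le C_k\sum_{j<J}\sigma_j^2(B_j^2+\sigma_j^2)\le C_kF^2J^{-c}.
$$

Therefore $|L|_2\le CF$, and $\mathbb P_x(L>(1+\delta)F)=O(\tau)$ for every $\delta>0$. This gives $\mathcal K(\mathcal E)^2\le(1+o(1))F$.

Conversely, suppose that for arbitrarily small $\tau$ some $\mu$ has $\rho_{\rm K}(\mu,\delta_x)<(1-\delta)\sqrt F$ on $\mathcal E$, where $\delta\in(0,1)$. Draw $\tilde x$ from $\mu$, and replace it by $\hat x$ if $\|\tilde x-\hat x\|>3\sqrt F$. The resulting squared error is always at most $2L+18F$. By (4), it is at most $(1-\delta)^2F$ outside an event of probability $o(1)$. Its maximal risk is therefore at most $(1-\delta)^2F+o(F)$. Averaging out the randomisation contradicts step 2.

**4. Ky Fan distance for $\beta\ge\alpha+\frac12$.** Put $J=\lceil\tau^{-1/(2\beta)}\rceil$. Estimate $x_j$ by $j^\alpha Y_j$ for $j\le J$, and by zero otherwise. The bias has norm at most $R\sqrt\tau$, and the random error is $\xi=(\xi_j)_{j\le J}$.

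We use the following form of the inequality of Bousquet (2002). Let $\Xi$ be a sum of i.i.d. centred vectors of norm at most $U$. Suppose that $\mathbb E\|\Xi\|\le M$ and that the covariance matrix of $\Xi$ has norm at most $\sigma^2$. Then

$$
\mathbb P\Big(\|\Xi\|>M+\sqrt{2t(\sigma^2+2UM)}+Ut/3\Big)\le e^{-t}.
$$

Independent Poisson counts are weak limits of multinomial counts with the same means and smaller covariance matrices. So the inequality holds for $\xi$, with

$$
\sigma^2=R\tau,\qquad U=2\tau J^\alpha=O(\tau^{1/2+c}),\qquad M^2=\tau\sum_{j\le J}j^\alpha x_j\le C\tau[\log(1/\tau)]^{1/2}.
$$

Taking $t=\frac12\log(1/\tau)$ gives $\mathcal K(\mathcal E)^2\le(1+o(1))R\tau\log(1/\tau)$.

For the lower bound, let $\varepsilon^2=(1-\delta)R\tau\log(1/\tau)$, and compare $(R,0,0,\dots)$ with $(R-2\varepsilon,0,0,\dots)$. By Stirling's formula, uniformly over integers $n$ within $\tau^{-1/2}$ of $(R-\varepsilon)/\tau$, both points give

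$$
\mathbb P(N_1=n)=\tau^{1/2}\exp\{-(1+o(1))\varepsilon^2/(2R\tau)\}.
$$

So the errors of any test sum to at least $\tau^{(1-\delta)/2+o(1)}$, which exceeds $4\varepsilon$ for small $\tau$. By (4), $\mathcal K(\mathcal E)\ge\varepsilon$. Let $\delta\to0$. ∎

### A.3 Proof of the result in Section 6

*Proof of Theorem 4.* Let $t_*>0$ solve $t_*\log(1+t_*/b)=\log p$, and put $A=t_*^2/(t_*+b)$. Considering $t_*\le b$ and $t_*>b$ separately gives

$$
A\asymp\frac{\log p}{\log(e+b^{-1}\log p)} .
$$

We show that $\Lambda\asymp1+A$.

**Lower bound.** Apply the two-point bound in the proof of Lemma 4 to $x_1\in\{t,t+\sqrt{t+b}\}$, with the other coordinates zero. Letting $t\to\infty$ gives $\Lambda\ge1/8$. This suffices if $t_*<3$.

Otherwise put $t=t_*/3\ge1$. Suppose that the ratio for some estimator is everywhere at most $t^2/[16(t+b)]$. At $x=0$, some $j$ then has $\mathbb E_0\hat x_j^2\le t^2/(16p)$, so

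$$
\mathbb P_0(\hat x_j>t/2)\le1/(4p).
$$

Let $x$ have $j$th coordinate $t$ and all others zero. The denominator of the ratio is at most $2(t+b)$, so $\mathbb P_x(\hat x_j>t/2)\ge1/2$. The data processing inequality gives

$$
\mathrm{KL}(\mathbb P_x\|\mathbb P_0)\ge\tfrac12\log(4p)-\log2=\tfrac12\log p .
$$

But this divergence is at most $t\log(1+t/b)\le\frac13\log p$. The contradiction shows that $\Lambda\ge A/144$.

**Upper bound.** Put $t=1+4t_*$ and $\hat x_j=(Y_j-b-t)_+$. Dropping the index, let $\eta=b+x$. The risk in one coordinate is at most

$$
\min\{x+b+t^2,\ \ x^2+\mathbb E(Y-\eta-t)_+^2\}.
$$

If $x\ge b$, the last expectation is at most $\mathbb E[Y(Y-1)]=\eta^2\le4x^2$.

If $x<b$, put $\vartheta=\log(1+t/(2b))$, which satisfies $\vartheta\ge t/(2b+t/2)$. Using $z_+^2\le\vartheta^{-2}e^{\vartheta z}$ and $\eta\le2b$, we obtain

$$
\mathbb E(Y-\eta-t)_+^2\le\vartheta^{-2}e^{t-(2b+t)\vartheta}\le\vartheta^{-2}e^{-t\vartheta/2}\le C(1+b)/p .
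$$

The last step uses $t\vartheta/2\ge\log p$ and $t^2\ge t_*^2\ge b\log2$.

In both cases the risk is at most $5\min(x^2,x+b+t^2)+C(1+b)/p$. Moreover,

$$
\min(x^2,x+b+t^2)\le\min(x^2,x+b)+\min(x,t)^2\le\Big(2+\frac{t^2}{t+b}\Big)\min(x^2,x+b),
$$

because $x^2/(x+b)$ is increasing. Since $t^2/(t+b)\le C(1+A)$, summing over the coordinates gives $\Lambda\le C(1+A)$. ∎
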